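# Near-Minimax Approximation of Representation Coefficients Under $L_p$ Constraints: The Sharp Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

If a signal has exact generalized samples and a bounded Hilbert-space norm, one reconstruction yields the minimax approximation of all its representation coefficients. We determine how much of this property survives under more general information. The signal is assumed to lie in a bounded set of a reflexive space, described by linear samples and finitely many $L_p$ constraints with $1<p<\infty$. The constraints may express energy, smoothness or bounded noise. We construct one reconstruction whose worst-case error is within a factor $C<2$ of the minimax error, for all analysis functions and all error norms at once. The factor depends only on the exponents. It equals $1$ for one quadratic constraint, $4/3$ for two, and $1+(2/\sqrt3-1)^{1/2}$ for one $L_4$ constraint. For every list of exponents, no reconstruction that is independent of the analysis functions can guarantee less. For a single $\ell_p$ constraint with $p\ne2$, a smaller factor cannot be guaranteed even with polynomially many evaluations of the error norm.

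## I. Introduction

An acquisition device and the algorithm that follows it seldom use the same description of a signal. The device records inner products $c=S^*x$ with its sampling functions. The algorithm needs inner products $W^*x$ with other functions, such as wavelets or Gabor atoms. Since the samples do not determine $x$, these coefficients have to be approximated.

Dvorkind, Kirshner, Eldar and Porat [1, Theorem 2] solved this problem for signals in a Hilbert space with $\|x\|\le L$. They showed that the worst-case $\ell_2$ error over the signals consistent with $c$ is minimized by

$$d=W^*\hat x,\qquad \hat x=S(S^*S)^\dagger c. \tag{1}$$

The reconstruction $\hat x$ does not involve the analysis functions, so it can be stored before one decides which coefficients are needed. The geometric reason, which goes back to Golomb and Weinberger [2], is that the consistent signals form a set symmetric about $\hat x$.

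This symmetry is generally lost if the norm is not quadratic, if a second prior is imposed, or if the samples are noisy. The classical guarantee is then that any consistent signal is within a factor $2$ of the minimax error [3], [4]. This factor appears for Banach-space priors in [5], for several Hilbert-space priors in [6], and for regularization from noisy data in [7].

Exact solutions are known in special cases with a Euclidean error norm. Beck and Eldar [8] treat two quadratic constraints in a complex space, and Foucart and Liao [9] treat full recovery in a real space from orthonormal samples. These solutions are tuned to the quantity being estimated; see also [10]. We do not improve on them for that quantity. Our question concerns one reconstruction for all quantities.

Our reconstruction is a weighted analytic center. This notion is due to Sonnevend [11] and was used for bounded-error estimation in [12]. The symmetry of a convex set about its analytic center is studied in [13]. For $m\ge2$ convex quadratic inequalities in $\mathbb R^n$, the preprint [14] gives inner and outer ellipsoids about this center with the sharp ratio $m$. The finite-dimensional, purely quadratic case of our upper bound can be deduced from that result and Theorem 1 below. Our contribution lies in the treatment of arbitrary exponents and in lower bounds that apply to every reconstruction.

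We extend [1] in four ways. First, for $m$ constraints with exponents $1<p_i<\infty$ we replace the factor $2$ by a constant $C(p_1,\dots,p_m)<2$, which is independent of the dimension, the operators and the data. The case $C(2)=1$ is (1). Second, we prove that this constant is the best possible for every list of exponents. Third, for noisy samples in a Hilbert space we obtain a regularized form of (1) with the sharp factor $4/3$, together with a data-dependent bound. Finally, for one $\ell_p$ constraint we prove that the constant remains a barrier for algorithms that evaluate the error norm polynomially many times.

Section II introduces the constants, and Section III formulates the problem. The main theorem is proved in Section IV and specialized in Section V. Section VI contains the lower bounds, and Section VII gives examples.

## II. Mathematical Preliminaries

Signals belong to a reflexive Banach space $\mathcal X$. Complex spaces are regarded as real ones. As in [1], $S^*x$ is the sequence of generalized samples, each a bounded linear functional of $x$. The analysis operator $W^*$ is any linear map from $\mathcal X$ into a normed space, whose norm we call the *error norm*. The all-ones vector is denoted by $\mathbf 1$.

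*Definition 1:* Let $1<p<\infty$. A normed space $\mathcal Y$ is of *class $p$* if for all $z,h\in\mathcal Y$ there are real functions $f,g$ in some $L_p(\mu)$ with
$$\|z+th\|^p=\int|f+tg|^p\,d\mu\qquad\text{for all }t\in\mathbb R .$$

Real $L_p$ and $\ell_p$ spaces are of class $p$, and Hilbert spaces are of class $2$. Complex and $\mathbb R^n$-valued $L_p$ spaces are of class $p$, because $|z|^p$ is a constant multiple of the average of $|z\cdot e|^p$ over unit vectors $e$. So are the Sobolev spaces normed by $(\sum_k\|x^{(k)}\|_{L_p}^p)^{1/p}$. Matrices with the Schatten $p$-norm are a further example, by Heinävaara's theorem that their real two-dimensional subspaces embed isometrically in $L_p$ [15].

For $u\in\mathbb R$ and $r\ge0$ define

$$\varphi_p(u)=|1+u|^p-1-pu,\qquad \omega_p(r)=\sup_{u\ne0}\frac{\varphi_p(-ru)}{\varphi_p(u)}. \tag{2}$$

The function $\varphi_p$ is strictly convex and vanishes only at $0$. The ratio in (2) is continuous in $u\neq0$, and it tends to $r^2$ at $0$ and to $r^p$ at $\pm\infty$. Hence
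$$\max\{r^2,r^p\}\le\omega_p(r)<\infty .$$
As a supremum of convex functions vanishing at $0$, $\omega_p$ is convex. It follows that $\omega_p$ is continuous and strictly increasing on $[0,\infty)$. We have $\omega_2(r)=r^2$. For $p\ne2$ we have $\varphi_p(1)\ne\varphi_p(-1)$, so $\omega_p(1)>1$.

Given exponents $p_1,\dots,p_m$, the equation

$$(m-1)r+\sum_{i=1}^m\omega_{p_i}(r)=1 \tag{3}$$

therefore has a unique root $r_*\in(0,1]$. We set

$$C(p_1,\dots,p_m)=\frac2{1+r_*},\qquad \theta_i=\frac{r_*+\omega_{p_i}(r_*)}{1+r_*}. \tag{4}$$

The weights $\theta_i$ are positive and sum to one. Moreover $1\le C<2$, with $C=1$ only when $m=1$ and $p_1=2$.

The following lemma is obtained by the standard device of integrating a scalar inequality.

*Lemma 1:* Let $\mathcal Y$ be of class $p$, let $z,h\in\mathcal Y$, and put $F(t)=\|z+th\|^p$. Then $F$ is convex and differentiable, and it is strictly convex if $h\ne0$. The remainder $\Delta(t)=F(t)-F(0)-tF'(0)$ satisfies
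$$0\le\Delta(-r)\le\omega_p(r)\Delta(1),\qquad r\ge0 .$$

*Proof:* Take $f,g$ as in Definition 1. Letting $t\to\infty$ there gives $\|g\|_{L_p}=\|h\|$. The first assertions are now the usual properties of the $L_p$ norm. Furthermore,
$$\Delta(t)=\int_{f\ne0}|f|^p\varphi_p(tg/f)\,d\mu+|t|^p\int_{f=0}|g|^p\,d\mu .$$
Apply (2) to the first integral and $r^p\le\omega_p(r)$ to the second. □

## III. Problem Formulation

The available information is that $x$ belongs to

$$\mathcal D=\{x\in\mathcal X\mid S^*x=c,\ \ \|T_ix-b_i\|\le L_i,\ \ i=1,\dots,m\}. \tag{5}$$

Each $T_i$ is a bounded linear map into a space of class $p_i$, where $1<p_i<\infty$. The exact samples $S^*x=c$ may be absent. **Throughout, $\mathcal D$ is assumed to be nonempty and bounded.** It is closed and convex.

Taking $T_i$ to be the identity or a differential operator gives an energy or smoothness prior. Taking $T_i$ to be a sampling operator and $b_i$ its recorded output gives a noise bound.

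For a given analysis operator and error norm, write

$$E(d)=\sup_{x\in\mathcal D}\|W^*x-d\|,\qquad E_{\rm opt}=\inf_dE(d).$$

The infimum is unrestricted, so the competing approximation may depend on all the data, on $W^*$ and on the norm.

*Definition 2:* A reconstruction $\tilde x\in\mathcal X$ is *universally $K$-optimal* if, for every analysis operator and every error norm,

$$E(W^*\tilde x)\le K\,E_{\rm opt}. \tag{6}$$

We first ask which reconstructions have this property. The answer is a reformulation of the Minkowski measure of symmetry, whose relation to radii and widths is well known [13], [16].

*Theorem 1:* Let $r>0$, $K=2/(1+r)$ and $\tilde x\in\mathcal X$. The following are equivalent:

(a) $\tilde x$ is universally $K$-optimal.

(b) Inequality (6) holds whenever $W^*$ is a single bounded real linear functional.

(c) $\tilde x-r(x-\tilde x)\in\mathcal D$ for every $x\in\mathcal D$.

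*Proof:* See Appendix I. □

The task is thus to find a point about which $\mathcal D$ can be reflected into itself with as little contraction as possible.

## IV. Minimax Approximation

Denote the slack in the $i$th constraint by
$$g_i(x)=L_i^{p_i}-\|T_ix-b_i\|^{p_i}.$$
Let $\mathcal I$ be the set of indices for which $g_i$ is not identically zero on $\mathcal D$. If some consistent signal satisfies all the inequalities strictly, then $\mathcal I=\{1,\dots,m\}$.

*Theorem 2:* With the weights (4), the problem

$$\max_{x\in\mathcal D}\ \sum_{i\in\mathcal I}\theta_i\ln g_i(x) \tag{7}$$

has a unique solution $\hat x$. For every analysis operator $W^*$ and every error norm,

$$\sup_{x\in\mathcal D}\|W^*x-W^*\hat x\|\le C(p_1,\dots,p_m)\ \inf_d\sup_{x\in\mathcal D}\|W^*x-d\|. \tag{8}$$

Before giving the proof, we note that (7) is a convex optimization problem in which neither $W^*$ nor the error norm appears. The same signal therefore satisfies (8) for each individual coefficient and for every $\ell_q$ norm of the error sequence.

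*Proof:* For each $i\in\mathcal I$ choose a point of $\mathcal D$ where $g_i>0$. By concavity, the objective is finite at the average of these points. With $\ln0=-\infty$, the objective is concave and upper semicontinuous. Since $\mathcal D$ is weakly compact, a maximizer $\hat x$ exists, and $g_i(\hat x)>0$ for $i\in\mathcal I$.

Fix $x\in\mathcal D$ and let $v=x-\hat x$, so that $S^*v=0$. If $i\notin\mathcal I$, then $g_i$ is constant on the segment from $\hat x$ to $x$, and Lemma 1 gives $T_iv=0$.

Suppose that $x$ is also a maximizer. Strict concavity then forces $T_iv=0$ for $i\in\mathcal I$ as well. The whole line $\hat x+\mathbb Rv$ lies in the bounded set $\mathcal D$, so $v=0$. This proves uniqueness.

Now let $x\in\mathcal D$ be arbitrary. For $i\in\mathcal I$, Lemma 1 allows us to write

$$\frac{g_i(\hat x+tv)}{g_i(\hat x)}=1-t\alpha_i-\delta_i(t), \tag{9}$$

where $\delta_i\ge0$, $\delta_i'(0)=0$ and $\delta_i(-r)\le\omega_{p_i}(r)\delta_i(1)$. Put $y_i=1-\alpha_i$. Since $g_i(x)\ge0$,

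$$0\le\delta_i(1)\le y_i. \tag{10}$$

The derivative of the objective at $\hat x$ in the direction $v$ is nonpositive. This means that $\sum_{i\in\mathcal I}\theta_i\alpha_i\ge0$, and hence $\sum_{i\in\mathcal I}\theta_iy_i\le1$. All terms of the last sum are nonnegative by (10), so

$$\theta_iy_i\le1,\qquad i\in\mathcal I. \tag{11}$$

From (9) and (10), for every $r>0$,

$$\frac{g_i(\hat x-rv)}{g_i(\hat x)}\ge1+r\alpha_i-\omega_{p_i}(r)y_i=1+r-\bigl(r+\omega_{p_i}(r)\bigr)y_i. \tag{12}$$

At $r=r_*$ the right side equals $(1+r_*)(1-\theta_iy_i)$, which is nonnegative by (11). The samples and the constraints outside $\mathcal I$ do not change along $v$. Therefore $\hat x-r_*(x-\hat x)\in\mathcal D$, and Theorem 1 gives (8). □

For linear inequalities, where the remainders $\delta_i$ vanish, the step leading to (11) is the classical analytic-center argument [11], [13]. The function $\omega_p$ accounts for the curvature of the constraints, and the weights (4) share out its cost.

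*Corollary 1:* If $m=1$, then $\hat x$ minimizes $\|T_1x-b_1\|$ subject to $S^*x=c$, and it does not depend on $L_1$. If all the exponents equal $2$, then $\theta_i=1/m$ and $C=2m/(m+1)$.

*Proof:* The first claim is immediate from (7). In the second case, (3) reads $(mr-1)(r+1)=0$. □

For a single bound on a Hilbert-space norm we obtain $C=1$ and $\hat x=S(S^*S)^\dagger c$. This recovers the minimax optimality statements of [1, Theorems 2–4 and Proposition 1].

## V. Imposing Smoothness and Noise Bounds

### A. A Single $L_p$ or Sobolev Bound

Suppose that the samples are exact and that the prior is a bound on an $L_p$ or $W_p^k$ norm. By Corollary 1, minimum-norm interpolation is universally $C_p$-optimal, where $C_p=C(p)$. As in [1], the value of the bound need not be known. The constant can be evaluated as follows.

*Proposition 1:* For $1<p<\infty$ we have $C_p=C_{p/(p-1)}$. For $p\ge2$,

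$$C_p=1+\max_{0\le t\le1}\left\{\left(\frac{(1+t)^p-(1-t)^p}{2p}\right)^{1/(p-1)}-t\right\}. \tag{13}$$

Moreover, $C_p\to1$ as $p\to2$, $\ 2-C_p\sim(\ln p)/p$ as $p\to\infty$, and
$$C_4=C_{4/3}=1+\sqrt{2/\sqrt3-1}.$$

*Proof:* See Appendix II. □

### B. Noisy Samples

Let $\mathcal X$ be a Hilbert space and let $S:\ell_2\to\mathcal X$ be bounded. Suppose now that the samples $c\in\ell_2$ are noisy, so that

$$\mathcal D=\{x\mid\|x\|\le L,\ \ \|S^*x-c\|_{\ell_2}\le\eta\}. \tag{14}$$

*Theorem 3:* Assume that some signal satisfies both inequalities in (14) strictly. There is a unique $\lambda>0$ for which $\hat x=S(S^*S+\lambda I)^{-1}c$ satisfies them strictly and

$$\lambda=\frac{\eta^2-\|S^*\hat x-c\|^2}{L^2-\|\hat x\|^2}. \tag{15}$$

This signal is universally $K$-optimal with

$$K=1+\min\left\{\frac13,\ \frac{\|S^*\hat x-c\|}{\eta},\ \frac{\|\hat x\|}{L}\right\}. \tag{16}$$

*Proof:* The solution of (7) is the unique stationary point of $\ln g_1+\ln g_2$ in the open set where $g_1,g_2>0$. Stationarity reads $\hat x/g_1+S(S^*\hat x-c)/g_2=0$. This is equivalent to the stated formula with $\lambda=g_2/g_1$. Corollary 1 gives the factor $4/3$.

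For the other two bounds, use the notation of (9). Stationarity gives $\alpha_1=-\alpha_2$. Put $e=\|S^*\hat x-c\|$. Since $\|S^*v\|\le\eta+e$,
$$|\alpha_1|=|\alpha_2|=\frac{2\,|\Re\langle S^*\hat x-c,S^*v\rangle|}{\eta^2-e^2}\le\frac{2e}{\eta-e}.$$
Thus $y_1,y_2\le(\eta+e)/(\eta-e)$. The right side of (12) is $(1+r)(1-ry_i)$, which is nonnegative for $r=(\eta-e)/(\eta+e)$. Theorem 1 gives the factor $1+e/\eta$. The same calculation with the first constraint gives $1+\|\hat x\|/L$. □

The bound (16) connects continuously with the noiseless result. Suppose that $S$ has closed range, that $c$ is in the range of $S^*$, and that $x_0=S(S^*S)^\dagger c$ satisfies $\|x_0\|<L$. Then $\|\hat x\|\le\|x_0\|$ and $e\le\lambda\|(S^*S)^\dagger c\|$, so (15) yields
$$K\le1+\frac{\eta\,\|(S^*S)^\dagger c\|}{L^2-\|x_0\|^2}.$$

The choice of $\lambda$ matters. When $\|c\|>\eta$, the discrepancy principle selects a consistent signal with residual exactly $\eta$, which is a boundary point of $\mathcal D$. Condition (c) of Theorem 1, applied to an interior point $x$, would make that signal interior. The discrepancy principle is therefore not universally $K$-optimal for any $K<2$.

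### C. The Shift Invariant Case

Suppose that the sampling and analysis functions are shifts of two generators and satisfy the frame conditions of [1, Section V-B]. Then $S^*S$ and $W^*S$ are digital filters, with responses $R^f_{S,S}$ and $R^f_{W,S}$. The coefficients $W^*\hat x$ of Theorem 3 are obtained by passing $c$ through the filter
$$\frac{R^f_{W,S}}{R^f_{S,S}+\lambda}.$$
This is the filter of [1] with a constant added to the denominator. The same $\lambda$ serves every analysis generator.

## VI. Error Analysis

We now show that the constant in Theorem 2 cannot be lowered by any other choice of reconstruction. One sample suffices for this.

*Theorem 4:* Let $1<p_1,\dots,p_m<\infty$ and $0<K<C(p_1,\dots,p_m)$. For all large $N$ there is a set $\mathcal D_N\subset(\mathbb R^N)^m$, given by one sample and an $\ell_{p_i}$ bound on the $i$th block for each $i$, with the following property. For every reconstruction $\tilde x$, inequality (6) fails for some single real coefficient.

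*Proof:* Put $r=2/K-1$, so that $r>r_*$. By (2) and (3) we can choose numbers $u_i\ne0$ such that, with $\beta_i=\varphi_{p_i}(u_i)$,

$$\sum_{i=1}^m\left(r+\frac{\varphi_{p_i}(-ru_i)}{\beta_i}\right)>1+r. \tag{17}$$

Write $x=(x^1,\dots,x^m)$ and define $\mathcal D_N$ by

$$\sum_{i=1}^m\frac{p_i}{\beta_i}\sum_{j=1}^N(x^i_j-1)=0,\qquad \sum_{j=1}^N|x^i_j|^{p_i}\le N+\frac{\beta_i}{m}\quad(i=1,\dots,m).$$

This set is bounded and contains $\mathbf 1$. In terms of the affine functions
$$y_i(x)=\frac1m-\frac{p_i}{\beta_i}\sum_j(x^i_j-1),$$
it is described by

$$\sum_iy_i(x)=1,\qquad \sum_j\varphi_{p_i}(x^i_j-1)\le\beta_iy_i(x)\quad(i=1,\dots,m). \tag{18}$$

Suppose that the claim fails for infinitely many $N$. By Theorem 1, for each of these there is a point $\tilde x$ with
$$(1+r)\tilde x-rx\in\mathcal D_N\quad\text{for all }x\in\mathcal D_N .$$
Such points form a convex set that is invariant under permutations within each block. By averaging, we may take $\tilde x$ constant on each block.

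The point $\tilde x$ lies between two points of $\mathcal D_N$, so it belongs to $\mathcal D_N$. By (18), the numbers $y_i(\tilde x)$ are nonnegative and sum to one. Hence every entry of $\tilde x$ is $1+O(1/N)$. Pass to a subsequence along which $y_i(\tilde x)\to\bar y_i$ for all $i$.

Fix $i$ and $0<\varepsilon<1$. Construct $x$ by starting from a vector that is constant on each block and adding $(1-\varepsilon)u_i$ to the entry $x^i_1$. Choose the $m$ constants so that
$$y_i(x)=1-\varepsilon+\varepsilon/m,\qquad y_k(x)=\varepsilon/m\quad(k\ne i).$$
These constants are $1+O(1/N)$. Since $\varphi_p(u)=O(u^2)$ near zero, the entries other than $x^i_1$ contribute $O(1/N)$ in total to the sums in (18). By convexity, $x^i_1$ contributes at most $(1-\varepsilon)\beta_i+o(1)$. Thus $x\in\mathcal D_N$ for large $N$.

Apply the $i$th inequality of (18) to $(1+r)\tilde x-rx$, keep only the term $j=1$, and let $N\to\infty$. We obtain
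$$\frac{\varphi_{p_i}(-r(1-\varepsilon)u_i)}{\beta_i}\le(1+r)\bar y_i-r\left(1-\varepsilon+\frac\varepsilon m\right).$$
Letting $\varepsilon\to0$ and summing over $i$ contradicts (17), because $\sum_i\bar y_i=1$. □

Theorem 4 concerns reconstructions chosen before the error criterion is known. One might hope to do better by examining the criterion. For a single $\ell_p$ bound, the next theorem shows that this is costly when the error norm is accessible only through its values. The proof hides a random direction from the algorithm, a standard method for oracle lower bounds [17].

*Theorem 5:* Let $1<p<\infty$, $p\ne2$, $1\le K<C_p$, and $\nu=\min\{1,2-2/p\}$. There is a $\gamma>0$ such that, for arbitrarily large $n$, some set $\mathcal D\subset\mathbb R^n$ given by one sample and one $\ell_p$ bound has the following property.

Let $W^*=I$. Consider any randomized algorithm that knows $\mathcal D$, evaluates the error norm at no more than $Q$ adaptively chosen points, and returns $d$. Then there is an error norm for which $E(d)>KE_{\rm opt}$ with probability at least $1-2(Q+1)e^{-\gamma n^\nu}$.

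*Proof:* For a vector $z$ of any length, let $|z|_p$ be the $p$th root of the mean of the numbers $|z_j|^p$. With $m=1$, the set of Theorem 4 consists of the vectors in $\mathbb R^N$ with mean $1$ and $|x|_p\le\rho$, for some $\rho>1$. Fix such a set $\mathcal D_N$ and a functional $w$ for which (6) fails at $\tilde x=\mathbf 1$.

Subtracting a multiple of the sample, we may assume that $w(\mathbf 1)=0$. After multiplying $w$ by a nonzero constant,
$$w(\mathcal D_N)=[-B,1],\qquad 0\le B\le1,\qquad K(1+B)/2<1 .$$
Choose $0<\varepsilon<1$ with $1-5\varepsilon/4>K(1+B)/2$.

Let $n=kN$, and let $\mathcal D$ consist of the vectors in $\mathbb R^n$ with mean $1$ and $|x|_p\le\rho$. Split $z\in\mathbb R^n$ into groups $z_1,\dots,z_k$ of length $N$. For permutations $\pi=(\pi_1,\dots,\pi_k)$ of $N$ coordinates, define
$$w_\pi(z)=\frac1k\sum_{l=1}^kw(\pi_lz_l),\qquad \|z\|_0=\frac{|z|_p}{4\rho},\qquad \|z\|_\pi=\max\{|w_\pi(z)|,\|z\|_0\}.$$

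By Jensen's inequality, $z\mapsto k^{-1}\sum_l\pi_lz_l$ maps $\mathcal D$ into $\mathcal D_N$. It is onto, as we see by taking $z_l=\pi_l^{-1}x$ with $x\in\mathcal D_N$. Hence $w_\pi(\mathcal D)=[-B,1]$. The diameter of $\mathcal D$ in $\|\cdot\|_0$ is at most $1/2$. Using a point of $\mathcal D$ where $w_\pi=(1-B)/2$, we find that

$$E_{\rm opt}\le(1+B)/2\quad\text{for the norm }\|\cdot\|_\pi. \tag{19}$$

Choose the $\pi_l$ independently and uniformly. For fixed $z$, the variables $w(\pi_lz_l)$ are independent, have mean zero, and are bounded by $\|w\|_2\|z_l\|_2$. Hoeffding's inequality [18] states that independent centered variables with $|X_l|\le M_l$ satisfy
$$\Pr\Bigl\{\Bigl|\sum_l X_l\Bigr|>s\Bigr\}\le2\exp\Bigl(-s^2\Big/\Bigl(2\sum_l M_l^2\Bigr)\Bigr).$$
Since $\|z\|_2^2\le n^{2-\nu}|z|_p^2$, it gives

$$\Pr\{|w_\pi(z)|>\varepsilon\|z\|_0\}\le2e^{-\gamma n^\nu},\qquad \gamma=\frac{\varepsilon^2}{32\rho^2N^2\|w\|_2^2}. \tag{20}$$

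Fix the internal randomness of the algorithm and run it with the norm $\|\cdot\|_0$. Its queries and its output $d$ do not depend on $\pi$. By (20), with probability at least $1-2(Q+1)e^{-\gamma n^\nu}$ all of these vectors satisfy $|w_\pi(z)|\le\varepsilon\|z\|_0$. On this event the run with $\|\cdot\|_\pi$ is identical.

If $\|d\|_0>5/4$, then $E(d)\ge\|d-\mathbf 1\|_0>1$. Otherwise $E(d)\ge1-w_\pi(d)\ge1-5\varepsilon/4$. In both cases (19) gives $E(d)>KE_{\rm opt}$. Averaging over the internal randomness yields one $\pi$ with the stated failure probability. □

Thus $C_p$ is achieved with no evaluation of the error norm, while any smaller factor requires a number of evaluations that is exponential in $n^\nu$.

## VII. Examples

The following values are obtained from (3) and (13). Decimals are rounded numerical evaluations.

| Constraints | Sharp factor |
|---|---|
| One quadratic bound | $1$ |
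| One $L_3$ or $L_{3/2}$ bound | $1.256$ |
| One $L_4$ or $L_{4/3}$ bound | $1.393$ |
| Quadratic prior and $\ell_2$ noise | $4/3$ |
| $L_4$ prior and $\ell_2$ noise | $1.492$ |
| Two quadratic priors and $\ell_2$ noise | $3/2$ |

Here sharpness refers to all sets (5) with the given exponents. The next example shows that $4/3$ is sharp within the narrower model (14).

### A. Two Orthonormal Noisy Samples

In $\mathbb R^3$ take $S^*x=(x_1,x_2)$, $L=n^2$, $\eta=n$ and $c=(n^2+n-1,0)$, with $n\ge2$. With $t=n^2-x_1$, the set (14) becomes
$$x_2^2+x_3^2\le2n^2t-t^2,\qquad x_2^2\le2n(1-t)-(1-t)^2 .$$
Suppose that some point satisfies condition (c) of Theorem 1. Averaging over sign changes, we may assume that it has the form $(t,x_2,x_3)=(t_0,0,0)$.

The points $(1,0,\sqrt{2n^2-1})$ and $(1/n,\sqrt{2n-3},0)$ belong to $\mathcal D$. Apply the first constraint to the reflection of the first point, and the second constraint to the reflection of the second. This gives
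$$r^2\Bigl(1-\frac1{2n^2}\Bigr)\le(1+r)t_0-r,\qquad r^2\Bigl(1-\frac3{2n}\Bigr)\le(1+r)(1-t_0)-r\Bigl(1-\frac1n\Bigr).$$
Adding and letting $n\to\infty$, we get $2r^2+r\le1$, that is, $r\le1/2$. No factor below $4/3$ can therefore be guaranteed.

### B. The Exponents $1$ and $\infty$

The restriction $1<p<\infty$ is necessary. The set $\{x\in\mathbb R^N\mid\sum_jx_j=1,\ \|x\|_1\le1\}$ is the standard simplex. Reflecting its vertices requires $(1+r)\tilde x_j\ge r$ for every $j$, so $r\le1/(N-1)$. The set $\{x\mid\sum_jx_j=N-1,\ \|x\|_\infty\le1\}$ is an affine image of the same simplex. For these two norms, no factor below $2$ holds in all dimensions.

## VIII. Summary

For bounded sets described by linear samples and finitely many $L_p$ constraints with $1<p<\infty$, we have found the exact worst-case price of reconstructing the signal once and computing all coefficients from that reconstruction. It is $2/(1+r_*)$, where $r_*$ solves (3), and a weighted analytic center achieves it. The minimax rule of [1] is the only case in which this price equals one.

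The lower bounds are worst-case statements. For a particular set, or for an explicitly given analysis operator and error norm, a better approximation may be available.

## Appendix I: Proof of Theorem 1

Assume (c). For $x\in\mathcal D$ put $x'=\tilde x-r(x-\tilde x)\in\mathcal D$. Then $x-x'=(1+r)(x-\tilde x)$. For every $d$,
$$(1+r)\|W^*x-W^*\tilde x\|\le\|W^*x-d\|+\|W^*x'-d\|\le2E(d).$$
This proves (a), and (a) clearly implies (b).

Assume (b). For a bounded real functional $w$, put
$$A=\sup_{x\in\mathcal D}w(x-\tilde x),\qquad B=\sup_{x\in\mathcal D}w(\tilde x-x).$$
Then $E_{\rm opt}=(A+B)/2$ and $E(w(\tilde x))=\max\{A,B\}$. Inequality (6) gives $(1+r)B\le A+B$, so $rB\le A$. Consequently, for every $x\in\mathcal D$,
$$w\bigl(\tilde x-r(x-\tilde x)\bigr)\le\sup_{\mathcal D}w .$$
This holds for all $w$, and $\mathcal D$ is closed and convex. The separation theorem gives (c). □

## Appendix II: Proof of Proposition 1

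For $m=1$, $r_*$ is the largest $r$ such that

$$\varphi_p(-ru)\le\varphi_p(u)\quad\text{for all }u. \tag{21}$$

*Duality.* Let $q=p/(p-1)$. The Legendre transform of $\varphi_p/p$ is $\varphi_q/q$. Transforming (21) gives $\varphi_q(-u/r)\ge\varphi_q(u)$ for all $u$, which is (21) for $q$. The argument is symmetric, so $C_p=C_q$.

*Formula (13).* For $u\ne0$, let $u'$ be the number of opposite sign with $\varphi_p(u')=\varphi_p(u)$. Condition (21) says that $r|u|\le|u'|$ for every such pair. Since $u$ and $u'$ can be interchanged,
$$C_p=\sup\frac{2|u|}{|u|+|u'|}=1+\sup\frac{|u+u'|}{|u-u'|}.$$
Write the two numbers $1+u$ and $1+u'$ as $s(t\pm1)$ with $s>0$. The equality $\varphi_p(u)=\varphi_p(u')$ holds exactly when $t>0$ and $1/s=M(t)$, where
$$M(t)=\left(\frac{|t+1|^p-|t-1|^p}{2p}\right)^{1/(p-1)}.$$
The ratio above then equals $|t-M(t)|$. Hence $C_p=1+\sup_{t>0}|M(t)-t|$.

Let $k=p-1\ge1$. For $0\le t\le1$, Jensen's inequality gives

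$$M(t)^k=\frac12\int_{1-t}^{1+t}s^k\,ds\ge t\ge t^k. \tag{22}$$

For $t\ge1$, $M(t)$ is the $L_k$ norm of $t+U$, where $U$ is uniform on $[-1,1]$. The inequalities of Jensen and Minkowski give $0\le M(t)-t\le M(1)-1$. This proves (13).

*Limits.* The expression maximized in (13) is jointly continuous in $(p,t)$ and vanishes at $p=2$. Together with duality, this gives $C_p\to1$ as $p\to2$.

For $0\le t\le1$, the difference $M(t)-t$ is at most the convex function $((1+t)^p/(2p))^{1/k}-t$. Its endpoint values are $(2p)^{-1/k}$ and $2p^{-1/k}-1$. The first is at least the second, because $p^{1/k}+2^{-1/k}\ge2$ by the arithmetic-geometric mean inequality. Using (22) at $t=1/p$ for a lower bound, we obtain
$$p^{-1/(p-1)}-\frac1p\le C_p-1\le(2p)^{-1/(p-1)}.$$
It follows that $2-C_p\sim(\ln p)/p$.

*The case $p=4$.* For $0<r<1$,
$$\varphi_4(u)-\varphi_4(-ru)=u^2\bigl[6(1-r^2)+4(1+r^3)u+(1-r^4)u^2\bigr].$$
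This is nonnegative for all $u$ exactly when $2(1+r^3)^2\le3(1-r^2)(1-r^4)$. With $\sigma=r+1/r$, the condition becomes $\sigma^2-2\sigma-2\ge0$. Thus $r_*+1/r_*=1+\sqrt3$, and
$$(C_4-1)^2=\Bigl(\frac{1-r_*}{1+r_*}\Bigr)^2=\frac{\sqrt3-1}{\sqrt3+3}=\frac2{\sqrt3}-1 .$$
□
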